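\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Asymptotically Optimal Finality in Every Equilibrium of a\\
Synchronous Non-Linear Blockchain with Myopic Miners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen et al.\ proved that a blockchain cannot combine scalability, constant finality-duration and verification by a constant fraction of the nodes. They also gave a non-linear blockchain with throughput $s$ and finality-duration $O(s\log s)$, and asked for a better trade-off. We answer this in a synchronous, conflict-free model in which a block has at most $k\ge2$ references and miners maximize the reward of the current round. We give an anonymous reward rule under which, in every Nash equilibrium and for arbitrary mining powers, the throughput is $\Theta(s)$ and, with high probability, a block is verified by all nodes and is an ancestor of all new blocks after $\log_k(s\ln s)+O(1)$ rounds. Here $k$ is fixed and $s=O(m/\Delta)$ is the smaller of the number $m$ of miners and the number of eligible transactions, whose rewards differ by a factor of at most $\Delta$. Every system in this model needs $\log_k s-O(1)$ rounds. For the ancestor property at throughput $\Theta(m)$ our bound is optimal up to an additive constant, because the term $\log_k\ln s$ is unavoidable in the symmetric equilibria that every anonymous rule has among equally powerful miners.
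\end{abstract}

\section{Introduction}

A non-linear blockchain arranges its blocks in a directed acyclic graph (DAG), so that many blocks can be appended at once. A miner verifies the blocks on which it builds. A block is therefore checked by everybody only after the branches of the DAG have merged above it. How soon this happens depends on the references that miners choose, and they choose them for profit.

Chen, Xu, Gao, Sunny, Kasichainula and Shi~\cite{chen} studied this tension through three properties: scalability, verification of each block by an $\alpha$ fraction of the nodes, and low finality-duration. They showed that nodes of bounded speed cannot provide all three. They then built a system with two references per block in which $m$ miners, facing $n$ transactions whose rewards differ by a factor of at most $\Delta$, append $s=\Omega(\min\{m/\Delta,n\})$ blocks per round in every Nash equilibrium. When miners refer to uniformly random leaves, their analysis gives that, with high probability, every block appended $O(s\log s)$ rounds after a given block is its descendant. They deduce full verification from this, and close by asking whether the trade-off can be improved.

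We call the time after which all new blocks descend from a given block its \emph{confluence time}. For miners who obey a random selection rule, a logarithmic confluence time has long been expected~\cite{popov,tangle2}. This leaves two questions. What is the best trade-off that any system can have? How much of it can be guaranteed when the references, too, are chosen in an arbitrary equilibrium?

\para{Our contributions.}
We consider synchronous rounds, non-conflicting transactions, and a fixed bound $k\ge2$ on the number of references in a block. Nodes verify only the blocks on which they build. Miners are myopic, meaning that they maximize the expected reward of the current round.
\begin{enumerate}[(i)]
\item \emph{A trade-off that holds in every equilibrium} (Theorems~\ref{thm:scale} and~\ref{thm:main}). Let $s=\min\{m,n\}$ be large and suppose that $s=O(m/\Delta)$. We construct a reward rule that ignores the identities of miners. In every Nash equilibrium, and for all mining powers, a given round has $\Theta(s)$ blocks, all of which have finality-duration and confluence time at most
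\[
\log_k s+\log_k\ln s+O(1),
\]
except with probability $\exp(-s^{\Omega(1)})$.
\item \emph{A quantitative impossibility theorem} (Theorem~\ref{thm:count}). Throughput $s$ with $\alpha$-partial verification within $D$ rounds requires $\alpha s\le 2k^D$, however fast the nodes are. So the leading term in (i) is optimal, including its constant. For nodes of bounded speed, the impossibility theorem of~\cite{chen} holds with any finite bound on the finality-duration.
\item \emph{A matching second term} (Theorem~\ref{thm:anon}). Among equally powerful miners, every anonymous reward rule has an equilibrium in which, at throughput $\Omega(m)$, a constant fraction of the blocks have confluence time at least $\log_k m+\log_k\ln m-O(1)$ with high probability.
\end{enumerate}
Coordinated miners can achieve confluence time $\lceil\log_k s\rceil$. At full scalability, insisting on a guarantee for every equilibrium of an anonymous rule therefore costs $\log_k\ln s\pm O(1)$ further rounds.

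The condition $s=O(m/\Delta)$ is automatic when $\Delta$ is constant. For general $\Delta$ it is met by making only $\min\{\lfloor m/\Delta\rfloor,n\}$ transactions eligible in each round, which retains the order of throughput guaranteed in~\cite{chen}. The additive constant in (i) is large, and we have not tried to optimize it.

\section{Related Work}

The closest work is~\cite{chen}, from which we take the model and the competition for transactions. Its equilibrium analysis concerns the choice of transactions, while its finality bound is derived for uniformly random leaves. Transaction selection games also appear in Lewenberg, Sompolinsky and Zohar~\cite{inclusive} and in M\"uller and Reiffers-Masson~\cite{mrm}, who study symmetric equilibria of a single round. Popov, Saa and Finardi~\cite{psf} prove the existence of almost symmetric equilibria for the choice of references, and examine them by simulation.

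Other work fixes the rule by which references are chosen. Popov~\cite{popov} and M\"uller et al.~\cite{tangle2} give logarithmic estimates, under stationarity assumptions, for the time until almost all leaves descend from a block. We borrow the term confluence time from~\cite{tangle2}. Dey and Gopalan~\cite{dg} and Feng, King and Duffy~\cite{fkd} prove that the limiting DAG is one-ended. Anoprenko et al.~\cite{masses} use randomly sampled references to make Byzantine consensus sparse. On the negative side, Che, Li and Wang~\cite{optchain} bound throughput in terms of bandwidth and error probability. We know of no earlier sharp finality bound that covers all equilibria.

\subsection{Classical Tools}

\para{Graphs.}
Theorem~\ref{thm:count} combines the counting argument of~\cite{chen} with the Moore bound. Our construction uses the de Bruijn graph in the arithmetic form of Imase and Itoh~\cite{ii}, and the non-overlapping codes of Gilbert and Levenshtein (see~\cite{blackburn}). Spending more effort on the few jobs that remain unfinished is a familiar idea in parallel load balancing~\cite{lw}.

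\para{Games and probability.}
We sum deviation inequalities over all players, as Vetta~\cite{vetta} does for utility games. The proof of Lemma~\ref{lem:conc}(b) is a size-bias coupling argument in the spirit of~\cite{gg}.

\section{The Abstract Model}

We use the model of~\cite{chen} with its timing made explicit. We allow any fixed number $k\ge2$ of references, and we let a block carry a label from a finite set.

Time runs in rounds $1,2,\dots$, and the genesis block belongs to round $0$. There are $m$ nodes, or miners, with powers $u_1,\dots,u_m>0$. In each round $n$ transactions are eligible, with rewards in $[1,\Delta]$. Every miner sees the DAG built so far, and all miners simultaneously form one \emph{candidate} block each. A candidate consists of an eligible transaction, at most $k$ references to blocks of earlier rounds, and a label. If a set $W$ of miners choose the same transaction, exactly one of their candidates is appended. It is that of miner $i$ with probability $u_i/\sum_{i'\in W}u_{i'}$, independently across transactions. So each round has between $1$ and $\min\{m,n\}$ blocks.

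A block or candidate $Y$ is a \emph{descendant} of $X$, and $X$ is an \emph{ancestor} of $Y$, if a nonempty chain of references leads from $Y$ to $X$. Each miner verifies the ancestors of its candidate up to distance $\ell$, a system parameter, and verifies no other earlier blocks. As in the finality analysis of~\cite{chen}, transactions do not conflict, and the cost of verification is not deducted from rewards.

\begin{defn}[Finality-duration and confluence time]
Let $X$ be appended in round $t$. It is \emph{$\alpha$-verified within $D$ rounds} if at least $\alpha m$ nodes have verified it by the end of round $t+D$. Its \emph{finality-duration} is the least such $D$ for $\alpha=1$. Its \emph{confluence time} is the least $D$ such that every block appended in round $t+D$ or later is a descendant of $X$.
\end{defn}

\begin{defn}[Reward rules and equilibrium play]
A \emph{reward rule} determines the payments of a round from the history and the blocks appended in that round. It is \emph{anonymous} if the payment for a block does not depend on who mined any block. An \emph{equilibrium play} prescribes, after each history, a mixed Nash equilibrium of the game whose payoffs are the expected payments of the next round.
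\end{defn}

The equilibrium may be asymmetric and may depend on the history in any way. A miner may also correlate its own choices of transaction and references.

\section{Impossibility Results}

\begin{theorem}\label{thm:count}
Suppose that a node can verify at most $\mu\le\infty$ blocks per round. Among the blocks of the first $H$ rounds, at most $(H+D)\min\{\mu,2k^D\}/\alpha$ are $\alpha$-verified within $D$ rounds. In particular, if each round has at least $s$ such blocks, then
\[
\alpha s\le\min\{\mu,\,2k^D\}.
\]
\end{theorem}

\begin{proof}
Every reference goes back at least one round. A candidate and its ancestors from the preceding $D$ rounds therefore number at most $1+k+\dots+k^D<2k^D$. So in one round a node verifies at most $\min\{\mu,2k^D\}$ blocks that are at most $D$ rounds old. Each block counted in the theorem needs $\alpha m$ such verifications, all made in the first $H+D$ rounds. This gives the first claim. Letting $H\to\infty$ gives the second.
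\end{proof}

\noindent\textbf{Remark.}
The bound $\alpha s\le\mu$ uses nothing about references and does not involve $D$. So scalability with full verification, here as in~\cite{chen}, needs nodes whose speed grows with $s$. The bound $\alpha s\le2k^D$ is what remains for such nodes. Coordinated miners can match it when $\alpha$ is constant. Number the blocks of each round by $\mathbb Z_s$, and let block $y$ refer to blocks $ky,\dots,ky+k-1$ of the previous round. After $D$ steps one reaches $k^Dy,\dots,k^Dy+k^D-1$, so the confluence time is $\lceil\log_k s\rceil$ for $s\ge2$.

\smallskip
An anonymous rule cannot enforce this coordination.

\begin{theorem}\label{thm:anon}
For every $k\ge2$ and $\rho\in(0,1]$ there are $c_0>0$ and an integer $C_0$ such that the following holds for all large $m$, with $D=\lfloor\log_k(m\ln m)\rfloor-C_0$. Suppose that in every round the candidates are independent and identically distributed given the history. Then for every $t$, with probability at least $1-e^{-c_0m}$, either one of the rounds $t,\dots,t+D-1$ has fewer than $\rho m$ blocks, or at least $c_0mD$ blocks of these rounds have confluence time greater than $D$.

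If all powers are equal, every anonymous reward rule has an equilibrium play of this kind.
\end{theorem}

Call a block \emph{late} if no block of the next round refers to it. A chain of references that passes through a late block wastes a round. The next lemma shows that this waste accumulates over consecutive rounds.

\begin{lemma}\label{lem:late}
Let $0<\eta\le1$, and suppose that each of the rounds $t,\dots,t+D-1$ has at least $\eta m$ late blocks. If $k^D\le\eta^2mD/20$, then at least $\eta mD/4$ blocks of these rounds have confluence time greater than $D$.
\end{lemma}

\begin{proof}
Let $F_q$ be the number of late blocks of round $q$ with confluence time at most $D$. It suffices to show that $\sum_{q=t}^{t+D-1}F_q\le 3\eta mD/4$. Let $q^*$ be the last of these rounds with $F_{q^*}\ge\eta m/2$. If there is none, we are done. Fix a block $B$ of round $r=q^*+D$.

Subdivide every reference by one \emph{virtual} vertex in each round that it skips. Every edge now goes back exactly one round. A block has at most $k$ outgoing edges, and a virtual vertex has one. Give a vertex $Y$ of round $q\le r$ the weight
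\[
w(Y)=k^{-(r-q)}\cdot\#\{\text{paths from $B$ to $Y$}\}.
\]
Let $a_q$ be the total weight in round $q$, and let $v_q$ be the weight of its virtual vertices. Then $a_r=1$, $v_r=0$ and $a_{q-1}\le(a_q-v_q)+v_q/k$. That is,
\begin{equation}\label{eq:loss}
a_q-a_{q-1}\ge(1-1/k)\,v_q .
\end{equation}
Hence $a_q$ is nondecreasing in $q$, and $\sum_q v_q\le2$.

Let $t\le q\le q^*$. All edges into a late block of round $q$ come from virtual vertices. So these blocks have total weight at most $v_{q+1}/k$, which is at most $a_{q+1}-a_q$ by~\eqref{eq:loss}. On the other hand, a block of round $q$ with confluence time at most $D$ can be reached from every block of round $q+D$. Its weight is thus at least $k^{-D}(a_{q+D}-v_{q+D})$. Therefore
\begin{equation}\label{eq:flow}
F_q\,k^{-D}(a_{q+D}-v_{q+D})\le a_{q+1}-a_q .
\end{equation}
Put $a=a_{q^*+1}$. The case $q=q^*$ gives $a\ge\eta mk^{-D}/2$. Since $q+D\ge q^*+1$, we have $a_{q+D}\ge a$. Summing~\eqref{eq:flow} and using $F_q\le m$, we obtain $a\sum_{q=t}^{q^*}F_q-2m\le k^Da$. Consequently
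\[
\sum_{q=t}^{q^*}F_q\le k^D+\frac{2m}{a}\le\frac{5k^D}{\eta}\le\frac{\eta mD}{4}.
\]
The rounds after $q^*$ contribute at most $\eta mD/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
Condition on the history through a round with at least $\rho m$ blocks. For a block $X$ of that round, let $p_X$ be the probability that a given candidate of the next round refers to $X$. Since $\sum_Xp_X\le k$, at least $\rho m/2$ blocks have $p_X\le2k/(\rho m)$. For large $m$, each of them is referred to by no candidate with probability at least $(1-2k/(\rho m))^m\ge e^{-4k/\rho}$.

The expected number of blocks of the round to which no candidate refers is thus at least $2\eta m$, where $\eta=\rho e^{-4k/\rho}/4$. One candidate changes this number by at most $k$. By the bounded differences inequality~\cite{mcd}, the round has at least $\eta m$ late blocks, except with probability $e^{-2\eta^2m/k^2}$.

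Choose $C_0$ with $k^{-C_0}\ln k\le\eta^2/20$. For large $m$ we have $D\ge\log_km$, and so $k^D\le k^{-C_0}m\ln m\le\eta^2mD/20$. A union bound over the $D$ rounds and Lemma~\ref{lem:late} prove the first statement.

With equal powers and an anonymous rule, each round is a finite symmetric game. Such a game has an equilibrium in which all players use the same mixed strategy~\cite{nash}.
\end{proof}

\section{Meeting the Impossibility Bounds in Every Equilibrium}

Throughout this section $k\ge2$ and $\lambda\ge1$ are fixed, and
\begin{equation}\label{eq:regime}
s=\min\{m,n\},\qquad \Delta s\le\lambda m,\qquad s\text{ is sufficiently large in terms of $k$ and $\lambda$}.
\end{equation}
Implicit constants depend only on $k$ and $\lambda$.

\subsection{Non-linear Blockchain (NLB) Construction}

In each round the system offers a list of \emph{tasks}. A task has a name, a set of at most $k$ references, and a \emph{bounty} $b\ge1$. A candidate \emph{does} the task if it has these references and carries the name as its label. A task is \emph{done} if some appended block does it, and \emph{missed} otherwise.

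\para{The reward rule.}
Fix any $\kappa\in(0,1/100]$. An appended block earns its transaction reward. In addition, the appended blocks that do a task of bounty $b$ share $\kappa b$ equally.

\smallskip
The list is computed from the DAG, with all ties broken by a fixed order on blocks that ignores their authors. So the rule is anonymous and needs no central party.

The tasks move each block through three structures. A \emph{buffer} reduces the number of blocks to be tracked by a large constant factor, although most of its tasks may be missed. A \emph{funnel} then reduces this number by a factor of almost $k$ per round. Finally, a de Bruijn \emph{core}, whose tasks are rarely missed, spreads what it receives. The funnel is numbered so that it imitates the core. As a result, its own blocks lag behind the core by only a constant number of rounds.

\para{Parameters.}
Define the constants
\[
\gamma=\frac1{2\lambda+2},\quad V=\frac{43}{\gamma},\quad \beta=24k^2V,\quad
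\epsilon=\frac{\gamma}{320\beta},\quad \theta=\Big(1+\frac{\gamma}{16\cdot84}\Big)^{1/2},
\]
and let $A$ be the least integer with $84\,\theta^{-2A}\le\epsilon$. Let $L=s^{1/30}$, and let $M=k^h$ be the largest power of $k$ not exceeding $s/L^4$. Put
\[
J=\lceil\log_k(4k^5hs/M)\rceil,\qquad b_j=\beta(3/2)^j,\qquad T_j=2\epsilon sk^{-j},\qquad D^*=h+J+2A+5 .
\]
Then
\begin{equation}\label{eq:sizes}
k^J=O(L^4\ln s),\qquad J<h,\qquad D^*=\log_k(s\ln s)+O(1).
\end{equation}
The verification depth is any $\ell\ge D^*$.

Identify $\mathbb Z_M$ with the words of $h$ digits in base $k$, most significant digit first. Let $g=\lceil\log_k(2h)\rceil$. A \emph{port} is a word of the form $0^g1w1$ in which $w$ does not contain $0^g$. A union bound excludes at most a fraction $hk^{-g}\le1/2$ of the words $w$. So the set $P$ of ports satisfies
\begin{equation}\label{eq:ports}
|P|\ge k^{h-g-2}/2\ge M/(4k^3h).
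\end{equation}
Ports are \emph{non-overlapping}: no nonempty proper suffix of a port is a prefix of a port. Indeed, a suffix ends in $1$, so as a prefix it would be longer than $g$ and begin with $0^g$. But $0^g$ occurs in a port only at its start.

\para{The state.}
An \emph{item} is a pointer to a block, and to refer to an item is to refer to that block. The state has four parts.
\begin{itemize}
\item A \emph{queue} of blocks.
\item The \emph{buffer}, a set of items. Each has an age $a\in\{0,\dots,A-1\}$ and is \emph{raw} or \emph{ripe}. A ripe item has weight $\theta^{2a}$, and a raw item has weight $2\theta^{2a}$. The total weight is denoted by $\Phi$.
\item The \emph{funnel}, which has one \emph{cohort} of items at each stage $j=0,\dots,J$. A cohort has some number $\sigma\ge0$ of seats, numbered from $0$, each holding at most one item. Its other items are \emph{loose}.
\item The \emph{core}, which has a position $y$ for each $y\in\mathbb Z_M$, and two more positions $p',p''$ for each port $p$. Each position holds one block.
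\end{itemize}
Initially all positions hold the genesis block, the queue is empty, and there are no items or seats.

\para{The tasks.}
\begin{itemize}
\item \emph{Buffer tasks} for items of age $a$ have bounty $\theta^a$. For each raw item, one task refers to it and to the block at position $0$. The ripe items of each age are paired off, with at most one left over. For each pair, one task refers to its two items.

\item \emph{Funnel tasks} at stage $j<J$ have bounty $b_j$. A cohort with $\sigma$ seats and $l$ loose items has $\lceil\sigma/k\rceil+l$ tasks, numbered from $0$. Task $y<\lceil\sigma/k\rceil$ has a reference for each $x\in\{ky,\dots,ky+k-1\}$. This reference goes to the item in seat $x$ if there is one, and to the block at position $x\bmod M$ otherwise. Each remaining task $y$ refers to a loose item of its own and to the block at position $y\bmod M$.

\item \emph{Core tasks}, one for each position, have bounty $L^3$. If $y\in\mathbb Z_M$ is not a port, its task refers to the blocks at $ky,\dots,ky+k-1\pmod M$. The items at stage $J$ are assigned to distinct ports, which is possible by Lemma~\ref{lem:inv}. For a port $p$:
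\begin{itemize}
\item the task of $p'$ refers to the blocks at $kp,\dots,kp+k-1\pmod M$;
\item the task of $p''$ refers to the block at $p'$ and to the item assigned to $p$, if any;
\item the task of $p$ refers to the blocks at $p''$ and $p$.
\end{itemize}
\end{itemize}

\para{The update.}
Let $N$ be the number of blocks appended in the round. Let $U$ be the number of buffer tasks done, and let $R$ be the sum of the squares of their bounties. The round is \emph{good} if
\begin{enumerate}[(G1)]
\item every core task is done;
\item for each $j<J$, at most $2VT_j/b_j$ tasks of stage $j$ are missed;
\item $\Psi:=\Phi-R+2(N-U)\le(84-\gamma/8)s$.
\end{enumerate}
Otherwise it is \emph{bad}. After a bad round, the $N$ new blocks join the queue and nothing else changes. After a good round, we choose for each done task one appended block that does it, called its \emph{representative}, and proceed as follows.
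\begin{enumerate}
\item Each core position receives the representative of its task. The cohort at stage $J$ is deleted.
\item Every other cohort advances one stage, and its seats are replaced by one new seat for each of its tasks. If task $y$ was done, the items used by that task are deleted and its representative takes seat $y$. Otherwise seat $y$ is empty and those items are loose.
\item The representative of each done buffer task replaces the item or items used by that task, as a ripe item of the same age. Then all ages increase by one. The items that reach age $A$ leave the buffer and form the new cohort at stage $0$, which has no seats.
\item The $N-U$ new blocks not used in step 3 join the queue. Then the first $N-U+\lfloor\gamma s/32\rfloor$ blocks of the queue, or all if there are fewer, move to the buffer as raw items of age $0$.
\end{enumerate}

The following bounds hold whatever the miners do.

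\begin{lemma}\label{lem:inv}
In every reachable state, $\Phi\le84s$, each stage $j<J$ has at most $T_j$ tasks, and stage $J$ has at most $|P|$ items. The bounties of the funnel and the core sum to at most $\gamma s/20$, and all bounties sum to at most $43s$.
\end{lemma}

\begin{proof}
We use induction over good rounds. A done buffer task of bounty $b$ lowers the total weight by exactly $b^2$. After the ages increase, the weight, including that of the items leaving, is
\[
\theta^2(\Phi-R)\le\Phi-R+\gamma s/16\le(84-\gamma/16)s-2(N-U)
\]
by (G3). Step 4 adds at most $2(N-U)+\gamma s/16$, so the bound $\Phi\le84s$ is preserved. Each item leaving has weight at least $\theta^{2A}$. A new cohort therefore has at most $\epsilon s$ items.

Let $t_j$ be the number of tasks of a fixed cohort when it is at stage $j$. Then $t_0\le\epsilon s$. A missed task leaves at most $k$ loose items, so (G2) gives $t_{j+1}\le t_j/k+1+2kVT_j/b_j$. Multiply by $k^{j+1}$ and sum. Since $\sum_i 1/b_i\le3/\beta=1/(8k^2V)$, we get
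\[
k^jt_j\le\epsilon s+2k^J+4k^2V\epsilon s\sum_{i\ge0}\frac1{b_i}\le\frac32\epsilon s+2k^J\le2\epsilon s .
\]
Each task at stage $J-1$ leaves at most $k$ items. So stage $J$ has at most $kT_{J-1}\le k^2sk^{-J}\le|P|$ items, by~\eqref{eq:ports} and the choice of $J$.

The funnel bounties sum to at most $\sum_jT_jb_j\le8\epsilon\beta s=\gamma s/40$. The core bounties sum to at most $3ML^3\le3s/L\le\gamma s/40$. Finally, a buffer task of bounty $b$ uses items of total weight $2b^2\ge2b$, and different tasks use different items. So the buffer bounties sum to at most $\Phi/2\le42s$.
\end{proof}

In particular, the bounties cost at most $43\kappa s$ per round, and $\kappa$ may be as small as we like.

\subsection{Scalability and Finality-duration Analysis}

Until the end of the proof of Lemma~\ref{lem:good}, we fix a reachable state and an arbitrary Nash equilibrium of the next round. Write $\nu=\EE N$.

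\subsubsection{Scalability}

Bounties can affect which transactions are chosen, so the throughput bound of~\cite{chen} does not apply directly. We check that its order is preserved.

\begin{theorem}\label{thm:scale}
Assume~\eqref{eq:regime}. In every Nash equilibrium of every round, $\nu\ge\gamma s$, and $\gamma s/2\le N\le s$ with probability at least $1-e^{-\gamma s/8}$.
\end{theorem}

\begin{proof}
A miner who switches to a uniformly random transaction is alone on it with probability at least $1-\nu/n$, and then earns at least $1$. Each equilibrium payoff is therefore at least $1-\nu/n$. The payoffs sum to at most $\Delta\nu+43\kappa s\le\Delta\nu+m/2$. Hence
\[
m/2\le\nu\,(\Delta+m/n)\le\nu\,(\lambda+1)m/s ,
\]
which gives $\nu\ge\gamma s$.

When balls are thrown into bins independently, with arbitrary distributions, the indicators of the occupied bins are negatively associated, and their sum obeys the Chernoff bounds~\cite{dr}. Thus $\Pr(N<\nu/2)\le e^{-\nu/8}$.
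\end{proof}

\subsubsection{Finality-duration}

We first show that a round is good with high probability. The tasks of the appended blocks are dependent, since a candidate can be displaced by a rival for its transaction. Moreover, $m$ may be far larger than $s$. The next lemma handles both difficulties. The \emph{record} of a candidate is the task that it does, or a blank if it does none.

\begin{lemma}\label{lem:conc}
\begin{enumerate}[(a)]
\item Let $f$ be a function of the multiset of records of the appended blocks. Suppose that it changes by at most $c=O(1)$ when one record is added or removed. Then $\Pr(|f-\EE f|>s^{2/3})\le2se^{-L}$.
\item If $Z$ is the number of appended blocks that do a given task, then $\Pr(Z=0)\le\exp\big(-(\EE Z-1)/(30L)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give miner $i$ an independent exponential clock of rate $u_i$, and let the earliest clock win on each transaction. This produces the required winning probabilities. Let $\Lambda_j(x)$ be the expected number of miners who choose transaction $j$ and have clock at most $x$. It is continuous in $x$. If $\Lambda_j(\infty)>L$, choose a cutoff $z_j$ with $\Lambda_j(z_j)=L$. Otherwise put $z_j=\infty$.

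\emph{Discard} each miner whose clock exceeds the cutoff of its transaction. Let $X_i$ consist of the transaction, record and clock of miner $i$, or put $X_i=\bot$ if it is discarded. The $X_i$ are independent, and the expected number of retained miners is at most $\min\{m,nL\}\le sL$.

Discarding changes the winners only if some transaction with a finite cutoff retains no miner. There are at most $\min\{m,n\}=s$ finite cutoffs, so this has probability at most $se^{-L}$. Let $\tilde f$ and $\tilde Z$ be computed from the retained miners. Then $|\EE f-\EE\tilde f|\le2cs^2e^{-L}\le1$. Likewise $\EE\tilde Z\ge\EE Z-1$. Also $\tilde Z\le Z$, because a winner among the retained miners is a true winner.

(a) Changing $X_i$ from $\bot$ to another value adds at most one record and removes at most one. So the $i$-th increment of the Doob martingale of $\tilde f$ is at most $4c$ in absolute value, and its conditional variance is at most $4c^2\Pr(X_i\ne\bot)$. Freedman's inequality~\cite{freedman} gives
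\[
\Pr(|\tilde f-\EE\tilde f|\ge y)\le2\exp\Big(-\frac{y^2}{8c^2sL+8cy/3}\Big).
\]
For $y=s^{2/3}-1$ the right side is at most $e^{-L}$, which proves (a).

(b) Let $\varphi(\xi)=\EE e^{-\xi\tilde Z}$ for $0\le\xi\le1/(4L)$. Fix a miner $i$ and a value $x\ne\bot$ whose record is the given task. Say that another miner \emph{beats} $x$ if it has the same transaction and an earlier clock. Let $E_{i,x}$ be the event that no other miner beats $x$, and assume that $\Pr(E_{i,x})>0$. Let $X'$ have the law of $X=(X_1,\dots,X_m)$ given $X_i=x$ and $E_{i,x}$. Its coordinates are independent.

We recover the law of $X$ from $X'$ as follows. Independently of $X'$, form a set $W$ by including each $i'\ne i$ independently, with the probability that $X_{i'}$ beats $x$. Resample each coordinate in $W$ conditionally on beating $x$, and resample coordinate $i$ without conditioning. Because of the cutoff, $\EE|W|\le L$. Changing one coordinate changes $\tilde Z$ by at most $2$, so $\tilde Z(X)\ge\tilde Z(X')-2|W|-2$. Since $W$ is independent of $X'$,
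\[
\varphi(\xi)\le e^{2\xi}\exp\big(L(e^{2\xi}-1)\big)\,\EE e^{-\xi\tilde Z(X')}\le e^2\,\EE e^{-\xi\tilde Z(X')}.
\]
Now sum over $i$ and integrate over these values $x$:
\begin{align*}
-\varphi'(\xi)=\EE\big[\tilde Ze^{-\xi\tilde Z}\big]
&=\sum_i\int\Pr(E_{i,x})\,\EE\big[e^{-\xi\tilde Z}\mid X_i=x,\,E_{i,x}\big]\Pr(X_i\in dx)\\
&\ge e^{-2}\varphi(\xi)\,\EE\tilde Z .
\end{align*}
Hence $\Pr(Z=0)\le\varphi(1/(4L))\le\exp(-\EE\tilde Z/(4e^2L))$, and $4e^2<30$.
\end{proof}

The next lemma contains all that we still need from the equilibrium condition. Let $Q$ be the total bounty of the done tasks, and put $v=\EE Q/\nu$. Lemma~\ref{lem:inv} and Theorem~\ref{thm:scale} give $v\le V$.

\begin{lemma}\label{lem:dev}
Almost surely every candidate does a task. If a task has bounty $b$ and is done by $Z$ appended blocks, then
\[
b\,\EE\Big[\frac N{1+Z}\Big]\le\EE Q
\qquad\text{and}\qquad
\Pr(Z=0)\le\frac vb+O(s^{-1/3}).
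\]
\end{lemma}

\begin{proof}
References and labels do not affect who wins a transaction, and every candidate wins with positive probability. So a candidate that does no task is strictly worse than one with the same transaction that does a task.

Now let miner $i$ keep its choice of transaction but always do the given task. The winners and the transaction rewards are unchanged. Whenever $i$ wins, it receives at least $\kappa b/(1+Z)$ in bounty, where $Z$ is evaluated before the deviation. Its expected bounty payment in equilibrium is therefore at least $\kappa b\,\EE[\mathbf 1\{i\text{ wins}\}/(1+Z)]$. Summing over $i$ gives the first inequality.

It follows that
\[
\nu\Pr(Z=0)\le\EE[N\mathbf 1\{Z=0\}]+\EE|N-\nu|\le\EE Q/b+O(s^{2/3}),
\]
where we applied Lemma~\ref{lem:conc}(a) to $N$. Divide by $\nu\ge\gamma s$.
\end{proof}

\begin{lemma}\label{lem:good}
The round is bad with probability at most $\delta:=e^{-L/2}$.
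\end{lemma}

\begin{proof}
\emph{Condition (G1).} Fix a core task. By Theorem~\ref{thm:scale} and Markov's inequality, with probability at least $1/3$ we have both $N\ge\gamma s/2$ and $Z\le2\EE Z$. Lemma~\ref{lem:dev} then gives
\[
\frac{L^3\gamma s}{6(1+2\EE Z)}\le43s .
\]
So $\EE Z=\Omega(L^3)$, and by Lemma~\ref{lem:conc}(b) the task is missed with probability at most $e^{-L}$. There are at most $3M\le s$ core tasks.

\emph{Condition (G2).} By~\eqref{eq:sizes}, $b_j\le\beta k^J=o(s^{1/3})$ for $j<J$. By Lemmas~\ref{lem:inv} and~\ref{lem:dev}, the expected number of missed tasks at stage $j$ is at most $\frac32VT_j/b_j$. The remaining margin is
\[
\frac{VT_j}{2b_j}=\Omega(sk^{-2J})=\Omega\big(s^{11/15}/\ln^2s\big),
\]
which exceeds $s^{2/3}$. By Lemma~\ref{lem:conc}(a), the condition fails at stage $j$ with probability at most $2se^{-L}$.

\emph{Condition (G3).} We claim that $\EE\Psi\le(84-\gamma/4)s$. Let $S$ be the sum of the squared bounties of all buffer tasks. There are three cases.

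Suppose that $S\le40s$. At most one item of each age is in no task, so $\Phi\le2S+A\theta^{2A}\le81s$. Hence $\Psi\le83s$.

Suppose that $S>40s$ and $v\le0.9$. Since all bounties are at least $1$, Lemma~\ref{lem:dev} gives $\EE(S-R)\le vS+O(s^{-1/3})S$. Thus $\EE R\ge3s$, and $\EE\Psi\le84s-3s+2s=83s$.

Suppose that $v>0.9$. Let $G$ be the total bounty of the done buffer tasks. By Lemma~\ref{lem:inv}, $\EE G\ge0.9\nu-\gamma s/20\ge0.85\nu$. The inequality $b^2+2\ge2.8b$ gives $R+2U\ge2.8G$. Hence
\[
\EE\Psi\le84s+2\nu-2.38\nu\le(84-\gamma/4)s .
\]

This proves the claim. One record changes $\Psi$ by at most $\theta^{2A}+4=O(1)$. So by Lemma~\ref{lem:conc}(a), condition (G3) fails with probability at most $2se^{-L}$. Altogether the round is bad with probability at most $(2J+3)se^{-L}\le\delta$.
\end{proof}

We next follow one block through the system. Bad rounds change only the queue, and the tasks do not depend on the queue. We may therefore speak of \emph{state $q$}, meaning the buffer, funnel and core after $q$ good rounds. Fix a block $X$. Call a block \emph{informed} if it is $X$ or a descendant of $X$. An item or position is informed if its block is, and a task is informed if it refers to an informed block.

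\begin{lemma}\label{lem:spread}
If in state $q$ the buffer or the cohort at stage $0$ contains an informed item, then every task of every state from $q+D^*-1$ on is informed.
\end{lemma}

\begin{proof}
\emph{Reaching a port.} Before stage $J$, an item is deleted only when a descendant takes its place, with the same age or in the same cohort. So an informed item is at stage $J$ in some state no later than $q+A+J$. Let $p$ be its port. One state later $p''$ is informed, and one state after that $p$ is informed. The task of $p$ refers to the block at $p$. Hence $p$ is informed in all states from $q_0=q+A+J+2$ on.

\emph{Core tasks.} Fix $y_0\in\mathbb Z_M$. Let $y_0,y_1,\dots,y_h=p$ be the consecutive subwords of length $h$ in the concatenation of $y_0$ and $p$. Then $y_{d+1}\equiv ky_d+z\pmod M$ for some digit $z$. For $0<d<h$, the word $y_d$ ends with the first $d$ digits of $p$. It is therefore not a port, since ports are non-overlapping.

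By downward induction on $d$, position $y_d$ is informed in all states from $q_0+h-d$ on, for $1\le d\le h$. If $y_0$ is not a port, it is informed from state $q_0+h$ on. If it is a port, then $y_0'$, $y_0''$ and $y_0$ are informed from states $q_0+h$, $q_0+h+1$ and $q_0+h+2$ on, respectively. With $q_1=q_0+h+2$, we conclude that
\begin{equation}\label{eq:walk}
\text{position $y_d$ is informed in all states from $q_1-d$ on}\qquad(0\le d\le h).
\end{equation}
Since $y_0$ was arbitrary, all core positions, and hence all core tasks, are informed from state $q_1$ on.

\emph{Funnel tasks.} Keep the sequence $y_0,\dots,y_h$. We prove the following by induction on $j$. If $d\ge0$ and $d+j<J$, then a task of stage $j$ whose number is congruent to $y_d$ modulo $M$ is informed in every state from $q_1-d$ on.

The task of a loose item refers to position $y_d$, so it is informed by~\eqref{eq:walk}. This covers all tasks of stage $0$. Any other task has a reference for some $x\equiv y_{d+1}\pmod M$, where $d+1\le J<h$. If there is no item in seat $x$, this reference goes to position $y_{d+1}$, which is informed by~\eqref{eq:walk}. Otherwise it goes to the representative of task $x$ of stage $j-1$ in the preceding state. That task is informed by the induction hypothesis, applied with $d+1$.

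Taking $d=0$ and varying $y_0$ shows that all funnel tasks are informed from state $q_1$ on.

\emph{Buffer tasks.} The task of a raw item refers to position $0$. By induction on $a$, a ripe item of age $a$ in state $q'$ descends from a block that was at position $0$ in some state no earlier than $q'-a$. So all buffer tasks are informed from state $q_1+A=q+D^*-1$ on.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\lambda\ge1$. Let $s=\min\{m,n\}$ be sufficiently large, and suppose that $\Delta s\le\lambda m$. Consider the NLB above, with arbitrary mining powers and an arbitrary equilibrium play. For every round $t$, with probability at least $1-\exp(-s^{1/40})$, round $t$ has at least $s/(4\lambda+4)$ blocks, and all of them have finality-duration and confluence time at most
\[
D^*=\log_k(s\ln s)+O(1).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:good} applies after every history. So any specified set of $b$ rounds is entirely bad with probability at most $\delta^b$.

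Suppose that the queue is nonempty after round $t$. Let $t-w\ge0$ be the last round after which it was empty. Among the $w$ rounds that follow, each good round shortened the queue by $\lfloor\gamma s/32\rfloor\ge\gamma s/64$, and each bad round lengthened it by at most $s$. At least $\gamma w/65$ of these rounds must therefore be bad. So the queue is nonempty after round $t$ with probability at most
\[
\sum_{w\ge1}2^w\delta^{\gamma w/65}\le4\delta^{\gamma/65}.
\]
Consider the event that the queue is empty after round $t$, that round $t$ has at least $\gamma s/2$ blocks, and that the rounds $t,\dots,t+D^*-1$ are good. By Theorem~\ref{thm:scale} and the above, it fails with probability at most
\[
4\delta^{\gamma/65}+e^{-\gamma s/8}+D^*\delta\le\exp(-s^{1/40}).
\]

On this event, let $q$ be the state after round $t$, and let $X$ be any block of round $t$. Since the queue is empty, $X$ is an item of the buffer or of the cohort at stage $0$ in state $q$. The rounds from $t+D^*$ on use states from $q+D^*-1$ on. By Lemma~\ref{lem:spread} all their tasks are informed, and by Lemma~\ref{lem:dev} every candidate does a task. So all candidates of these rounds descend from $X$, which bounds the confluence time.

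In round $t+D^*$, a chain of references from a candidate to $X$ has length at most $D^*\le\ell$. Every miner therefore verifies $X$ by that round.
\end{proof}

\para{Remark.}
For $k=2$, Theorem~\ref{thm:main} replaces the $O(s\log s)$ rounds of~\cite[Theorem~4]{chen} by $\log_2s+\log_2\ln s+O(1)$. Theorem~\ref{thm:count} shows that no system in the model can go below $\log_2s-O(1)$, even if only a constant fraction of the nodes must verify each block. If $\Delta$ is constant and $n\ge m$, then $s=m$, and Theorem~\ref{thm:anon} shows that the confluence time is optimal among anonymous rules up to an additive constant.

\section{Conclusion}

In the synchronous model with $k$ references per block, the best finality-duration at throughput $s$ is $(1+o(1))\log_ks$. For $s=O(m/\Delta)$, an anonymous reward rule attains it in every equilibrium of myopic miners. At full scalability, the best confluence time that an anonymous rule can guarantee in every equilibrium is $\log_k(s\ln s)\pm O(1)$.

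For finality-duration itself, where a node needs to verify a block only once, our bounds still differ by $\log_k\ln s+O(1)$. Our proofs also do not cover miners who plan across rounds, Byzantine miners, conflicting transactions or unequal views of the DAG. It would be interesting to know which of these changes the leading constant.

\end{document}
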